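# Cloning the α-Rank Winner Converges to Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies what Policy-Space Response Oracles (PSRO) with an α-Rank meta-solver can learn from duplicates. The existing theory stops when the oracle repeats itself, although a second copy of a strategy changes the ranking. We consider single-population games and repeatedly add a copy of the top-ranked strategy. In every symmetric two-player game without draws, and under arbitrary tie-breaking, the infinite-α ranking distribution then converges to the Nash equilibrium of the associated win-loss game. The number of copies of each strategy stays within a constant of its equilibrium quota, which gives the optimal rate $O(1/t)$. With a fixed tie-breaking order, the winners eventually become periodic, and the frequencies in one period equal the equilibrium exactly. For weighted comparisons, including games with many equilibria, we prove convergence at a polynomial rate. The procedure is an instance of PSRO with one best-response call per iteration, and the largest α-Rank mass gives an exact certificate of exploitability.

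## 1 Introduction

PSRO (Lanctot et al., 2017) grows a population of policies by responding to a distribution over its current members. Muller et al. (2020) proposed obtaining this distribution from α-Rank (Omidshafiei et al., 2019), the stationary distribution of a random walk that moves from losers to winners. They wanted an oracle whose answers would receive large α-Rank mass. To that end they introduced the preference-based best response (PBR), which maximizes the probability flowing into a strategy. Their results linking α-Rank to Nash equilibrium concern supports only, and the two distributions generally differ.

Their analysis treats the population as a set and ends when no new strategy is returned. Their poker implementation retains repeated policies (see their Appendix C.5). Repeats make no difference to the Nash equilibria of a meta-game, but they do change its α-Rank distribution. This suggests a question: **if the oracle really returns the strategy of largest α-Rank mass, and we keep the duplicate, where does the population go?**

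We show that it goes to a Nash equilibrium of the zero-sum game defined by the pairwise comparisons. In games without draws it does so as fast as any population growing by one member per iteration can, up to a constant factor. Fictitious play, which also adds one member per iteration, can have error of order $t^{-1/2}$ already in Rock–Paper–Scissors (Cloud et al., 2022; Abernethy et al., 2026).

The main obstacle is that α-Rank mass is a nonlinear, non-monotone and unbounded function of the population frequencies, once it is scaled by the population size. We overcome this with a dimension-free inequality: in a large population, cloning the winners pushes their mass toward the population average. We also prove a local version of the convergence result for ordinary best responses to the α-Rank distribution.

## 2 Preliminaries

**Games** We consider a symmetric two-player game with strategies $1,\dots,N$, where $N\ge2$ and $M(i,j)$ is the payoff of $i$ against $j$. Put $d_{ij}=M(i,j)-M(j,i)$. The game has *no draws* if $d_{ij}\neq0$ for all $i\ne j$. We write $\Delta$ for the simplex of mixed strategies, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean norm.

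**Populations** A population is a nonempty multiset of strategies. We denote its size by $t$, its vector of counts by $n$, and its frequencies by $x=n/t$. Growing populations are indexed by their size.

**α-Rank** We use the single-population walk based on head-to-head comparisons, as in Muller et al. (2020). Its states are the members of the population. It moves from a member playing $i$ to another member playing $j$ with probability $\rho(\alpha d_{ji})/(t-1)$, and otherwise stays put. Here
$$\rho(u)=\frac{1-e^{-u}}{1-e^{-mu}},\qquad \rho(0)=\frac1m,\qquad m\ge 2 .$$
We allow $\alpha=\infty$, the setting of their theory, by taking limits.

Any two members are joined by a transition in at least one direction, so the stationary distribution is unique. Copies of a strategy therefore have equal mass. Let $\pi_j$ be the total mass of the copies of $j$. A *winner* is a strategy whose individual copies have the largest mass. We write this largest mass as $R/t$, so that $R\ge1$.

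**The preference game** Call the walk *balanced* if $\rho(\alpha d_{ij})+\rho(\alpha d_{ji})$ is the same for all $i\neq j$. Transitions from $i$ to $j\neq i$ are then proportional to $1+A_{ji}$, for a skew-symmetric matrix $A$ with entries in $[-1,1]$. We call $A$ the *preference game*. The walk is balanced in each of these cases:

1. The game has no draws and $\alpha=\infty$. Then $A=\operatorname{sign}(d)$.
2. All $|d_{ij}|$ with $i\ne j$ equal the same positive number, and $\alpha\in(0,\infty]$. Then $A$ is a positive multiple of $d$, and hence of $M$ if the game is zero-sum.
3. The game is arbitrary, $m=2$ and $\alpha\in(0,\infty]$. Then $A_{ij}=\tanh(\alpha d_{ij}/2)$.

Our results hold for every skew-symmetric $A$ with entries in $[-1,1]$. In particular, they apply to any symmetric zero-sum game if its rescaled payoffs are used directly in the transition weights $1+A_{ji}$.

**Nash equilibrium** Best responses and equilibria refer to $A$ from now on. The *exploitability* of $z\in\Delta$ is $\operatorname{Expl}(z)=\max_j(Az)_j$, which is half the NashConv of $(z,z)$. It vanishes exactly at equilibria. We use two classical facts.

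- Every skew-symmetric game has an equilibrium $p$ such that $(Ap)_j<0$ whenever $p_j=0$ (Tucker, 1956).
- If all off-diagonal entries are $\pm1$, the equilibrium is unique (Fisher and Ryan, 1992; Laffond et al., 1993).

In cases 1 and 2 the equilibrium is thus unique. It is also rational, being the only solution of a rational system of linear inequalities.

## 3 Policy-Space Response Oracles with Duplicates

For a strategy $j$ in the population, let $r_j=\pi_j/x_j$. Each copy of $j$ has mass $r_j/t$, and $R=\max_j r_j$. Equating the flows into and out of the copies of $j$ gives
$$\pi_j\sum_i x_i(1-A_{ji})=x_j\sum_i\pi_i(1+A_{ji}),$$
where the terms $i=j$ on the two sides cancel. Hence
$$r_j=\frac{1+(A\pi)_j}{\ell_j},\qquad \ell_j:=1-(Ax)_j\ \ge\ x_j>0. \tag{1}$$

In case 1, the numerator is twice the PBR score, with a match against one's own copy counted as half a win. The denominator is the quantity that fictitious play minimizes. An α-Rank winner maximizes their ratio.

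A single best response suffices to maximize this ratio, provided it is taken against the right mixture.

> **Algorithm 1: Winner-cloning PSRO**
>
> Start from any population. At each population size $t$:
> 1. Compute the α-Rank distribution $\pi_t$ and the largest mass $R_t/t$.
> 2. Form the meta-strategy $y_t=\dfrac{\pi_t+R_t\,x_t}{1+R_t}$.
> 3. Append any $j_t\in\arg\max_j (Ay_t)_j$, even if it is already present.

As we show next, every iteration either discovers a new strategy or clones a winner. If the initial population contains all strategies, the algorithm simply clones a winner at every step.

## 4 Convergence Theory

Table 1 summarizes the results for games without draws at $\alpha=\infty$. Proofs are in Appendix B.

| Duplicates | Strategy appended | Does $\pi_t$ converge to Nash? |
|---|---|---|
| Discarded | Any | Not in general (Example 1) |
| Kept | PBR to $\pi_t$ | Not in general (Example 2) |
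| Kept | Best response to $\pi_t$ | Locally, at rate $O(1/t)$ (Proposition 5) |
| Kept | Best response to $y_t$ | Always, at rate $O(1/t)$ (Propositions 2 and 3) |

*Table 1: Summary of results.*

### 4.1 Why Sets and PBR Do Not Suffice

**Example 1.** Take Rock–Paper–Scissors and replace Scissors by three variants that beat one another cyclically. In the order Rock, Paper, variants, the equilibrium is $p=(3,3,1,1,1)/9$. A population with α-Rank distribution $p$ must contain all five strategies. With one copy of each, however, $\pi=(3,1,1,1,1)/7$.

**Example 2.** In the same game, keep duplicates and use PBR, which maximizes the $\pi_t$-mass that is strictly beaten. Suppose that $\pi_t\to p$. The scores of Rock and Paper tend to $1/3$, and the score of each variant tends to $4/9$. Eventually only variants are appended, so the count of Paper stays bounded. The balance equation for Paper is
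$$\pi_{\rm Paper}\,n_{\rm variants}=n_{\rm Paper}\,\pi_{\rm Rock}.$$
It forces $\pi_{\rm Paper}\to0$, a contradiction.

### 4.2 The Largest Mass as a Certificate

**Proposition 1.** *For any population, every strategy in it earns at most $(R-1)/(R+1)$ against $y=(\pi+Rx)/(1+R)$. Equality holds exactly for the winners.*

Whenever Algorithm 1 appends a duplicate, that duplicate is therefore a winner, and
$$\operatorname{Expl}(y_t)=\frac{R_t-1}{R_t+1} \tag{2}$$
in the full game. This holds at all but at most $N-1$ iterations.

### 4.3 Winner Cloning: Convergence, Rate, and Exact Recovery

The next two propositions are our main results. Both allow any initial population and any tie-breaking. Implicit constants may depend on the game and on the run.

**Proposition 2.** *In every preference game, Algorithm 1 satisfies*
$$R_t-1=O\big(t^{-1/(N+1)}\big).$$
*The same bound holds for the exploitabilities of $x_t$, $\pi_t$ and $y_t$.*

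**Proposition 3.** *Suppose the preference game has a unique equilibrium $p$, as it does in cases 1 and 2. Then Algorithm 1 satisfies*
$$\sup_t\|n_t-tp\|<\infty .$$
*Moreover, $x_t$, $\pi_t$ and $y_t$ are within $O(1/t)$ of $p$, and the strategies appended infinitely often are exactly those in the support of $p$.*

The rate for $x_t$ is optimal whenever $p$ is not pure. Appending $j$ changes $n_t-tp$ by $e_j-p$, whose norm is bounded away from zero. No rule that appends one strategy per iteration can therefore achieve $\|x_t-p\|=o(1/t)$.

The central step is the following inequality, proved with an error term in Lemma 3. Let $b$ be any distribution over the winners, and let $k$ be the derivative of $r$ as $x$ moves toward $b$. Then
$$\sum_j b_j\ell_jk_j\le-\tfrac34\,(R-1).$$
The constant depends neither on the game nor on the number of strategies.

Bounded error also lets us read off the equilibrium exactly.

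**Proposition 4.** *Suppose the equilibrium $p$ is unique and rational, as it is in cases 1 and 2. If ties are broken by a fixed order, then the sequence $(j_t)$ is eventually periodic. Each strategy $j$ occupies exactly a fraction $p_j$ of a period.*

In the language of tournament solutions, repeatedly cloning a Markov winner produces the maximal lottery, and the alternatives cloned infinitely often form the bipartisan set.

We finally return to the pairing of α-Rank with an ordinary best response.

**Proposition 5.** *Suppose the preference game has a unique equilibrium $p$. Consider PSRO that appends a best response to $\pi_t$ and keeps duplicates. There are $\varrho>0$ and $\tau_0$ such that, if $\|x_\tau-p\|\le\varrho$ at some size $\tau\ge\tau_0$, then $\sup_t\|n_t-tp\|<\infty$ and $\operatorname{Expl}(\pi_t)=O(1/t)$.*

## 5 Related Work

We first discuss Markov-chain rankings, and then best-response processes.

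The infinite-α walk is the classical Markov ranking of a tournament (Daniels, 1969; Laslier, 1997). Sensitivity to clones is usually regarded as a defect of a rating method, and has motivated clone-invariant alternatives (Balduzzi et al., 2018; Marris et al., 2025). For symmetric zero-sum games, Muller et al. (2020, Propositions 8 and 9) place equilibrium supports inside the α-Rank support. Our results recover the equilibrium probabilities themselves.

The closest earlier work is by Laslier and Laslier (2017). They write down the balance equation (1) for tournaments with non-uniform challengers, and observe that the equilibrium is a fixed point of $x\mapsto\pi$. They prove almost sure convergence for an urn that reinforces the winner among three random draws. They also define reinforcement by a random draw from $\pi$, which that theorem does not cover. Brandl and Brandt (2021) approximate maximal lotteries with another random urn. Our process selects a maximizer of $\pi_j/x_j$, needs no randomness, and has bounded error in the counts.

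Fictitious play converges in zero-sum games (Robinson, 1951), with an exponent that depends on the dimension (Shapiro, 1958). No universal exponent exists, even without ties (Abernethy et al., 2026, following Daskalakis and Pan, 2014, and Wang, 2025). Responding to an anticipated distribution can help (Shamma and Arslan, 2005). Cloud et al. (2022) prove an $O(1/t)$ rate for their anticipatory variant on cyclic games with three or four strategies and on a transitive family. Proposition 3 gives this rate for winner cloning on all tournaments. Our Lemma 4 is a version of Robinson's induction.

Harks (2026) proves $O(1/t)$ rates for generalized fictitious play on polytopes, for monotone operators whose Jacobian is coercive on the solution face. Lemma 5 is close to the local part of his analysis, and uses the same face identification and rescaling. His theorem does not apply here because our operator is not monotone (Appendix A.2).

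## 6 Discussion

Single-population α-Rank and Nash equilibrium are connected by a simple operation. Cloning the top-ranked member drives every member's mass down to essentially the average, and this forces the population toward equilibrium. We do not claim a computational advantage over double oracle (McMahan et al., 2003), which terminates finitely by solving each meta-game exactly.

Three limitations remain. The limit is an equilibrium of the preference game, which need not be an equilibrium of $M$ when payoff magnitudes matter. Proposition 5 is local, and we do not know whether best responses to $\pi_t$ converge from every population. Finally, the proofs rely on a single population and a balanced walk. They suggest that duplicates may contribute to the low NashConv observed by Muller et al. (2020) in poker, but do not establish this for multi-population α-Rank.

# Appendices

## A Examples

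### A.1 Winner Cloning in Example 1

Suppose the three variants have equal counts. By (1), the masses of one copy of Rock, of Paper and of a variant are proportional to $n_{\rm variants}$, $n_{\rm Rock}$ and $n_{\rm Paper}$, respectively. Starting with one copy of each strategy, and favoring Paper in ties, gives the following run.

| $n_t$ | Mass per copy (Rock, Paper, variant) | $R_t$ | $\operatorname{Expl}(y_t)$ | Appended |
|---|---|---|---|---|
| $(1,1,1,1,1)$ | $(3,1,1)/7$ | $15/7$ | $4/11$ | Rock |
| $(2,1,1,1,1)$ | $(3,2,1)/11$ | $18/11$ | $7/29$ | Rock |
| $(3,1,1,1,1)$ | $(3,3,1)/15$ | $7/5$ | $1/6$ | Paper |
| $(3,2,1,1,1)$ | $(3,3,2)/21$ | $8/7$ | $1/15$ | Paper |
| $(3,3,1,1,1)$ | $(1,1,1)/9$ | $1$ | $0$ | Paper |

### A.2 Failure of Monotonicity

In Rock–Paper–Scissors, with $i$ beating $i-1$ modulo 3, we have $r_i=x_{i-1}/s$, where $s=x_1x_2+x_2x_3+x_3x_1$. For $\xi=(1,1,-2)$,
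$$\xi\cdot Dr(x)\xi=\frac{(x_3+x_1-2x_2)(x_1+x_2-2x_3)-3s}{s^2}.$$
This is negative at the center of the simplex and positive near $(1,0,0)$. Thus neither $r$ nor $-r$ is monotone. The formula for $r$ also shows that it is unbounded.

## B Proofs

### B.1 Proof of Proposition 1

By (1), $(A\pi)_j=r_j\ell_j-1$ and $(Ax)_j=1-\ell_j$. Hence
$$(1+R)(Ay)_j=R-1-\ell_j(R-r_j). \tag{3}$$
For $j$ in the population, $\ell_j>0$ and $r_j\le R$, with equality exactly for the winners. ∎

### B.2 Auxiliary Results

Let $\ell(x)=\mathbf 1-Ax$, and define
$$\Omega=\{x\in\Delta:\ell_j(x)>0\ \text{for all } j\},\qquad \Omega_N=\{x\in\Delta:\ell_j(x)\ge 1/(2N)\ \text{for all } j\}.$$
The set $\Omega_N$ is compact and convex. We first extend $r$ to a smooth function of $x$, with a coordinate for every strategy.

**Lemma 1.** *For $x\in\Omega$, the linear system*
$$\ell\circ r-A(x\circ r)=\mathbf 1 \tag{4}$$
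*has a unique solution $r(x)$. This solution is a rational function of $x$, is smooth near $\Omega$, and satisfies $x\cdot r=1$. If $x$ is the frequency vector of a population, then $\pi=x\circ r(x)$ and $r(x)\ge0$, and (3) holds for every strategy $j$.*

*Proof.* Suppose $\ell\circ k=A(x\circ k)$. Pairing with $x\circ k$ gives $\sum_jx_j\ell_jk_j^2=0$. Thus $x\circ k=0$, and then $\ell\circ k=0$, so $k=0$. The system is therefore invertible, and Cramer's rule gives rationality and smoothness. Pairing (4) with $x$ and using skew-symmetry gives $x\cdot r=1$.

For a population, set $r_j=(1+(A\pi)_j)/\ell_j\ge0$ for every $j$. By (1), $\pi=x\circ r$, so this vector solves (4). The derivation of (3) then applies to every $j$. ∎

If $\sum_j\xi_j=0$ and $k=Dr(x)\xi$, differentiating (4) and $x\cdot r=1$ gives
$$\ell\circ k-A(x\circ k)=r\circ A\xi+A(r\circ\xi),\qquad x\cdot k=-\xi\cdot r. \tag{5}$$

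Next we show that the algorithm eventually stays away from the singularities of $r$.

**Lemma 2.** *In any run of Algorithm 1, for all sufficiently large $t$:*

- *$x_t\in\Omega_N$;*
- *$R_t=\max_j r_j(x_t)\le4N$, where the maximum is over all strategies;*
- *the best responses to $y_t$ are exactly the maximizers of $r_j(x_t)$.*

*Proof.* Choose $t_0$ such that only duplicates are appended from size $t_0$ on. For $t\ge t_0$, equation (2) says that $R\ell_j\ge1+(A\pi)_j$ for every $j$. Since $\pi\le Rx$ and $A_{ji}\le1$, we also have
$$R\ell_j=\sum_iRx_i(1-A_{ji})\ge1-(A\pi)_j .$$
Averaging the two inequalities gives
$$R\,\ell_j\ge1\quad\text{for every } j. \tag{6}$$
In particular $x_t\in\Omega$. Lemma 1, (2) and (3) now show that $R_t=\max_j r_j(x_t)$, and identify the best responses.

Let $\lambda_t=\min_j\sum_i n_{t,i}(1-A_{ji})=t\min_j\ell_j(x_t)$. This quantity is nondecreasing in $t$. The winner $j_t$ satisfies
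$$n_{t,j_t}=t\,\pi_{t,j_t}/R_t\le t/R_t\le\lambda_t .$$
Hence $n_{t,i}\le\max(n_{t_0,i},\lambda_t+1)$ for every $i$. Summing gives $t\le t_0+N(\lambda_t+1)$. For $t\ge2(t_0+N)$ we obtain $\lambda_t\ge t/(2N)$, and (1) then gives $R_t\le4N$. ∎

The next lemma is the main estimate.

**Lemma 3.** *There is a constant $C$, depending only on $A$, with the following property. Let $x\in\Omega_N$ be the frequency vector of a population, and let $b\in\Delta$. Put*
$$r=r(x),\qquad R=\max_jr_j,\qquad \zeta=R-b\cdot r,\qquad k=Dr(x)(b-x).$$
*Then*
$$\sum_jb_j\ell_jk_j\le-\tfrac34(R-1)+C\zeta .$$

*Proof.* Put $\varepsilon=R-1$ and $g=Ab$. The vectors $r$ and $k$ are uniformly bounded on $\Omega_N$, so all terms $O(\zeta)$ below are uniform. Inequality (6) holds here too, because its proof uses only $r_j\le R$ for all $j$.

Equation (4) gives $r\circ Ax+A\pi=r-\mathbf 1$. With $\xi=b-x$, equation (5) therefore becomes
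$$\ell\circ k-A(x\circ k)=r\circ g+A(r\circ b)+\mathbf 1-r,\qquad x\cdot k=-\varepsilon+\zeta. \tag{7}$$

*Step 1: pair with $b$.* Skew-symmetry gives
$$b\cdot(r\circ g)+b\cdot A(r\circ b)=0,\qquad b\cdot A(x\circ k)=-g\cdot(x\circ k).$$
Hence
$$\sum_jb_j\ell_jk_j=-\varepsilon+\zeta-\sum_jx_jg_jk_j. \tag{8}$$
It remains to prove that $\sum_jx_jg_jk_j\ge-\varepsilon/4-O(\zeta)$.

*Step 2: use stationarity.* Define
$$f_j=\frac{k_j}{R+r_j},\qquad X=x\cdot f,\qquad P=\pi\cdot f .$$
Then $x\circ k=(Rx+\pi)\circ f$. Since $\|Rb-r\circ b\|_1=\zeta$, coordinate $j$ of the right side of the first equation in (7) equals $(R+r_j)g_j+1-r_j+O(\zeta)$. Pair that equation with $x\circ f$, and use $(x\circ f)\cdot A(x\circ f)=0$. This gives
$$\sum_jx_jg_jk_j=R\sum_jx_j\ell_jf_j^2+\Big[\sum_j\pi_j\ell_jf_j^2-\sum_{i,j}\pi_ix_jA_{ji}f_if_j\Big]+P-X+O(\zeta).$$

Consider the stationary flow $\Gamma_{ij}=\pi_ix_j(1+A_{ji})\ge0$. Row $i$ sums to $\pi_i\ell_i$, and column $j$ sums to $x_j(1+(A\pi)_j)=\pi_j\ell_j$. From $2f_if_j\le f_i^2+f_j^2$ we get
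$$\sum_{i,j}\Gamma_{ij}f_if_j\le\sum_j\pi_j\ell_jf_j^2 .$$
The bracket is therefore at least $XP$. Using (6) for the first sum, we obtain
$$\sum_jx_jg_jk_j\ge Q(f)-O(\zeta),\qquad Q(f):=\sum_jx_jf_j^2+XP+P-X. \tag{9}$$

*Step 3: bound $Q$.* By (7), $RX+P=-\varepsilon+\zeta$. Subtracting $\zeta/(R+1)$ from every entry of $f$ changes $Q$ by $O(\zeta)$. It thus suffices to show that $Q(f)\ge-\varepsilon/4$ whenever $RX+P=-\varepsilon$.

If $\varepsilon=0$, then $\pi=x$. Thus $X=P=0$ and $Q\ge0$.

Suppose $\varepsilon>0$. We have $\sum_jx_j(r_j-1)^2=\pi\cdot r-1\le\varepsilon$. By Cauchy–Schwarz,
$$(P-X)^2=\Big(\sum_jx_j(r_j-1)(f_j-X)\Big)^2\le\varepsilon\Big(\sum_jx_jf_j^2-X^2\Big).$$
Write $X=-\varepsilon a$. The constraint gives $P-X=\varepsilon\beta$, where $\beta=(R+1)a-1$. Therefore
$$\frac{Q}{\varepsilon}\ \ge\ \beta^2+2\varepsilon a^2-\varepsilon a\beta+\beta\ =\ 4Ra^2-2a\ \ge\ -\frac1{4R}\ \ge\ -\frac14 .$$
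Together with (8) and (9), this proves the lemma. ∎

To pass to discrete steps we adapt the induction of Robinson (1951).

**Lemma 4.** *Let $h_0,\dots,h_T$ be vectors with at most $N$ coordinates, such that $\|h_{u+1}-h_u\|_\infty\le B$. For $u<T$, choose $j_u\in\arg\max_jh_{u,j}$. Suppose that for all $0\le u<w\le T$, some $j\in\{j_u,\dots,j_{w-1}\}$ satisfies $h_{w,j}\le h_{u,j}$. Then, for every $\gamma\in(0,1]$,*
$$\max_jh_{T,j}\le\max_jh_{0,j}+B\big(\gamma T+(5N/\gamma)^{N-1}\big).$$

*Proof.* Scale so that $B=1$. Put $G_u=\max_jh_{u,j}$, $\eta=\gamma/N$ and $K_s=(5/\eta)^{s-1}$. We show by induction on $s$ that, if at most $s$ distinct indices are chosen in $[u,w)$, then
$$G_w-G_u\le(s-1)\eta(w-u)+K_s .$$
The case $s=N$ proves the lemma.

For $s=1$, the hypothesis gives $G_{w-1}\le G_u$. Thus $G_w\le G_u+1$.

For $s\ge2$, put $L=\lceil K_{s-1}/\eta\rceil\le2K_{s-1}/\eta$. If $w-u<L$, then $G_w-G_u\le L\le K_s$. Otherwise, let $v$ be the largest time in $[u+L,w]$ such that $s$ distinct indices are chosen in $[v-L,v)$. If there is no such time, let $v=u$.

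If $v>u$, some index $j$ chosen in $[u,v)$ has $h_{v,j}\le h_{u,j}\le G_u$. This index is also chosen in $[v-L,v)$, so
$$G_v\le h_{v,j}+2L\le G_u+2L.$$
The bound $G_v\le G_u+2L$ is trivial if $v=u$.

Cut $[v,w)$ into blocks of length $L$, the last possibly shorter. By the choice of $v$, each block contains at most $s-1$ distinct indices. For a short last block, this follows because it lies in $[w-L,w)$. The induction hypothesis gives
$$G_w-G_u\le2L+(s-2)\eta(w-u)+\Big(\frac{w-u}L+1\Big)K_{s-1}\le(s-1)\eta(w-u)+K_s .\qquad∎$$

### B.3 Proof of Proposition 2

Take $t$ large enough for Lemma 2. The first two derivatives of $r$ are bounded on $\Omega_N$. Below, $C$ denotes constants depending only on $A$.

Let $\varepsilon=R_t-1\le4N$, and suppose $\varepsilon>0$. Put $T=\lfloor\kappa\varepsilon t\rfloor$, where $\kappa\le1/(4N)$ is a small positive constant. For $t\le u\le t+T$,
$$\|r(x_u)-r(x_t)\|_\infty\le C\kappa\varepsilon. \tag{10}$$

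Fix $t\le u<w\le t+T$, and let $b$ be the empirical distribution of $j_u,\dots,j_{w-1}$. Then
$$x_w=x_u+\frac{w-u}{w}\,(b-x_u).$$
Each strategy in the support of $b$ maximizes $r$ at some time in the window. By (10), Lemma 3 applies at $x_u$ with $\zeta\le C\kappa\varepsilon$ and $R_u-1\ge(1-C\kappa)\varepsilon$. Hence
$$\sum_jb_j\ell_jk_j\le-\big(\tfrac34-C\kappa\big)\varepsilon .$$
For small $\kappa$ the right side is negative. Since $0<\ell_j\le2$, some $j$ in the support of $b$ has $k_j\le-(\frac38-C\kappa)\varepsilon$. Taylor's theorem and $w\le(1+4N\kappa)t$ now give
$$r_j(x_w)-r_j(x_u)\le\frac{w-u}{w}\,(k_j+C\kappa\varepsilon)\le-0.36\,\varepsilon\,\frac{w-u}{t},$$
once $\kappa$ is fixed small enough.

The vectors $h_u=t\,r(x_u)+0.36\,\varepsilon(u-t)\mathbf 1$, for $t\le u\le t+T$, thus satisfy the hypotheses of Lemma 4. Their increments are bounded by a constant $B$, which we take to be at least $4N$. Choosing $\gamma=\varepsilon/(100B)$ gives
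$$tR_{t+T}\le tR_t-0.35\,\varepsilon T+C\varepsilon^{1-N}. \tag{11}$$

Let $\psi_t=(R_t-1)\,t^{1/(N+1)}$, and let $K$ be a large constant. We distinguish two cases.

*Case $\psi_t\ge K$.* Here $\varepsilon^{N+1}t\ge K^{N+1}$. For $K$ large, this implies $T\ge\kappa\varepsilon t/2\ge1$ and $C\varepsilon^{1-N}\le0.01\,\varepsilon T$. By (11) and $N\ge2$,
$$\psi_{t+T}\le\psi_t\Big(1-0.34\,\frac Tt\Big)\Big(1+\frac T{3t}\Big)\le\psi_t .$$
Inside the window, (10) gives $\psi_u\le C\psi_t$.

*Case $\psi_t<K$.* Since $|R_{t+1}-R_t|\le C/t$, we have $\psi_{t+1}\le2K+C$.

Advancing by $T$ in the first case and by one in the second shows that $(\psi_t)$ is bounded. This proves the bound on $R_t-1$, and (2) bounds $\operatorname{Expl}(y_t)$. Finally,
$$\|x_t-\pi_t\|_1=2\sum_jx_{t,j}\,(r_j(x_t)-1)_+\le2(R_t-1).$$
The point $y_t$ lies between $x_t$ and $\pi_t$, and $\operatorname{Expl}$ is 1-Lipschitz in $\|\cdot\|_1$. The other two bounds follow. ∎

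### B.4 A Local Result

**Lemma 5.** *Let $p\in\Delta$ have support $S$, and let $E$ be the space of vectors supported on $S$ whose entries sum to zero. Let $F$ be an $\mathbb R^N$-valued $C^1$ map near $p$, with $H=DF(p)$. Assume that:*

1. *$F_j(p)=0$ for $j\in S$, and $F_j(p)<0$ for $j\notin S$;*
2. *$p\cdot H\xi=0$ and $\xi\cdot H\xi<0$ for all nonzero $\xi\in E$.*

*Then there are $\varrho>0$ and $\tau_0$ with the following property. Suppose that $\|x_\tau-p\|\le\varrho$ for some $\tau\ge\tau_0$. Suppose also that, from then on, a maximizer of $F_j(x_t)$ is appended whenever $x_t$ is in the domain of $F$. Then $z_t=n_t-tp$ is bounded.*

*Proof.* Let $U$ be a ball of small radius $\eta$ about $p$. We consider times from $\tau$ until the first exit from $U$. Terms $o(1)$ tend to zero uniformly as $\eta\to0$ and $\tau_0\to\infty$. Other constants depend only on $F$ and $p$.

By assumption 1, only strategies in $S$ are appended. If $|S|=1$, then $z_t$ is constant, there is no exit, and we are done. Assume $|S|\ge2$.

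*Comparing scores with counts.* The number $J$ of members outside $S$ is constant, and $J\le\|z_\tau\|_1$. Each $z_t$ is the sum of a vector in $E$ and a fixed vector of norm at most $2J$. Put $h_t=(tF_j(x_t))_{j\in S}$ and $G_t=\max_jh_{t,j}$. Since $F$ is $C^1$,
$$h_t=(Hz_t)_S+o(1)\|z_t\|,\qquad h_{t+1}-h_t=\big(H(e_{j_t}-p)\big)_S+o(1). \tag{12}$$
In particular, the increments of $h_t$ are bounded in the maximum norm by a constant $B$.

For nonzero $\xi\in E$, the vector $(H\xi)_S$ is nonzero and has mean zero under $p$. By compactness, its largest entry is at least $c\|\xi\|$ and its smallest is at most $-c\|\xi\|$, for some $c>0$. By (12), there is therefore a constant $C_1$ such that
$$G_t\le C_1\|z_t\|,\qquad \|z_t\|\le C_1\max(J,G_t),\qquad G_t>C_1^2J\ \Rightarrow\ \min_jh_{t,j}\le0. \tag{13}$$

*Large scores do not grow.* Choose $\delta>0$ such that $\xi\cdot H\xi\le-2\delta$ whenever $\xi\in E$ and $\|\xi\|\ge\min_{j\in S}p_j$. Put $\gamma=\delta/(2(B+\delta))$, and fix an integer $T$ with
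$$(B+\delta)\big(\gamma T+(5N/\gamma)^{N-1}\big)\le\delta T .$$

Suppose that $G_t>C_1^2J+2BT$ and that the window $[t,t+T]$ precedes the exit. By (13), some $j_*\in S$ has $h_{t,j_*}\le0$. This strategy cannot become a maximizer during the window.

Let $b$ be the empirical distribution of the strategies appended in a subinterval $[u,w)$. Then $\xi=b-p$ lies in $E$, and $\|\xi\|\ge p_{j_*}$. By (12) and $p\cdot H\xi=0$,
$$b\cdot(h_w-h_u)=(w-u)\big(\xi\cdot H\xi+o(1)\big)\le-\delta(w-u).$$
Lemma 4 thus applies to $h_u+\delta(u-t)\mathbf 1$, and gives $G_{t+T}\le G_t$.

*Conclusion.* Applying this at the times $\tau,\tau+T,\tau+2T,\dots$ shows that, before the exit,
$$G_t\le\max(G_\tau,\ C_1^2J+3BT)+BT .$$
By (13), $\|z_t\|\le C_2(\|z_\tau\|+1)$ for a constant $C_2$. Hence $\|x_t-p\|\le C_2(\varrho+1/\tau_0)$.

Fix $\eta$ small enough for the estimates above. Then choose $\varrho$ small and $\tau_0$ large, so that this last bound and the largest possible step $2/\tau_0$ are both below $\eta/2$. No exit can occur, so the bound on $z_t$ holds forever. ∎

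### B.5 Proof of Proposition 3

Let $S$ be the support of $p$. We have $(Ap)_j=0$ on $S$. By uniqueness and Tucker's theorem, $(Ap)_j<0$ off $S$. Thus $p\in\Omega$, and substitution in (4) shows that
$$r_j(p)=\frac{1+(Ap)_j}{1-(Ap)_j}.$$
So $F=r-\mathbf 1$ satisfies assumption 1 of Lemma 5.

Let $\xi\in E$ and $k=Dr(p)\xi$. Since $\ell_j(p)=r_j(p)=1$ on $S$, equation (5) gives
$$k_j=\big(A(2\xi+p\circ k)\big)_j\quad(j\in S),\qquad p\cdot k=0. \tag{14}$$
The vector $2\xi+p\circ k$ is supported on $S$. By (14) and skew-symmetry it is orthogonal to $k$, so
$$\xi\cdot k=-\tfrac12\sum_jp_jk_j^2. \tag{15}$$

If the right side vanishes, then $k_S=0$, and (14) gives $(A\xi)_S=0$. In that case $p+s\xi$ is an equilibrium for all small $|s|$, because the inequalities off $S$ are strict. Uniqueness forces $\xi=0$. This verifies assumption 2.

By Proposition 2, every limit point of $(x_t)$ is an equilibrium, so $x_t\to p$. By Lemma 2, the algorithm eventually appends only maximizers of $F$. Lemma 5 now shows that $n_t-tp$ is bounded.

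It follows that exactly the strategies in $S$ are appended infinitely often. The map $x\mapsto x\circ r(x)$ is smooth near $p$ and fixes $p$, so $\|\pi_t-p\|=O(1/t)$. The bound for $y_t$ follows by convexity. ∎

### B.6 Proof of Proposition 4

Since $p$ is rational, the vectors $z_t=n_t-tp$ lie in a lattice. By Proposition 3, they take finitely many values.

For each such value $z$ and each pair $i,j$, the expression
$$r_i(p+z/t)-r_j(p+z/t)$$
is a rational function of $t$. Its sign, possibly zero, is therefore eventually constant. By Lemma 2 and the fixed tie-breaking order, $j_t$ is a fixed function of $z_t$ for all large $t$.

The update $z_{t+1}=z_t+e_{j_t}-p$ is then a deterministic iteration on a finite set, so it is eventually periodic. If $L$ is a period, then $z_{t+L}=z_t$ gives $n_{t+L}-n_t=Lp$. ∎

### B.7 Proof of Proposition 5

Apply Lemma 5 to $F(x)=A(x\circ r(x))$ near $p$. By Lemma 1, its maximizers at a population are the best responses to $\pi$. Since $F(p)=Ap$, assumption 1 holds.

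Let $\xi\in E$ and $k=Dr(p)\xi$. Then $H\xi=A(\xi+p\circ k)$, which equals $k-A\xi$ on $S$ by (14). We also have $p\cdot A\xi=-\xi\cdot Ap=0$ and $\xi\cdot A\xi=0$. Hence
$$p\cdot H\xi=p\cdot k=0,\qquad \xi\cdot H\xi=\xi\cdot k .$$
The last quantity is negative for $\xi\ne0$, by (15) and the argument following it.

Lemma 5 shows that $n_t-tp$ is bounded. As in B.5, $\|\pi_t-p\|=O(1/t)$, and therefore $\operatorname{Expl}(\pi_t)=O(1/t)$. ∎
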